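# The Price of Stationarity in Interdependent Advertising Campaigns

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When one advertising sub-campaign feeds another with a delay, an advertiser may earn more by funding them in turn than by splitting the budget in the same way every day. We ask how much more. We work in the model of Nuara et al., with a cumulative daily budget and an acyclic interdependence graph whose longest path has $\Gamma$ edges. We assume that impressions are nondecreasing and concave in the budget and in the influence index separately. We prove that no time-varying policy earns, in the long run, more than $(\Gamma+1)^\Gamma$ times the revenue of the best stationary allocation, whatever the lag and the number of sub-campaigns. With a one-day lag, this constant is tight for every graph. Longer lags reduce the worst case by a factor that is exponential for large $\Gamma$, but it still grows superexponentially.

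**KEYWORDS:** Internet Advertising, Bid/Budget Optimization, Stationary Allocations, Pulsing

## 1 INTRODUCTION

The sub-campaigns of an Internet advertising campaign act at different stages of a marketing funnel. Display impressions bought today, for instance, increase the search impressions that can be bought over the next few days. Nuara et al. [1] describe this effect with a directed acyclic graph and a lag of $K$ days. Their algorithm, IDIL, returns a *stationary* allocation, and its error is measured against the best stationary allocation.

In their first synthetic experiment, revenue briefly exceeds its steady-state value when the allocation changes, and they note that non-stationary policies can produce temporary peaks. This raises a question about the benchmark itself: *can such peaks be repeated for a permanent gain, and how large can the gain be?*

Their own two-sub-campaign example [1, Theorem 5.1] shows that a permanent gain is possible. After normalization, its revenue is yesterday's budget on the first sub-campaign times today's budget on the second. The best fixed split earns $1/4$ per day. Alternating the whole budget earns $1/2$ per day, although neither input has increasing returns.

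*Related work.* Joint bid/budget optimization without interdependence is studied in [2]. The comparison of even and pulsed advertising goes back at least to Sasieni [3], who shows that a constant rate is eventually optimal in a one-state model with diminishing returns. Later works explain pulsing by S-shaped responses [4, 5], fixed and pulsing costs [6], or wearout [7]. Eshghi et al. [8] prove that optimal multi-channel schedules consist of waves in a finite-horizon model of opinion dynamics. These works describe optimal schedules rather than worst-case ratios.

The closest results concern the gain of entrainment in control theory. Katz et al. [9] study small periodic perturbations of bilinear systems. Massas and Margaliot [10] give an exact decomposition of the gain for single-input cascades, and show that periodic inputs never help when the stages are concave and nondecreasing. In our setting each stage has its own input, and that conclusion fails. Universal guarantees for static policies are known in other areas, such as pricing [11], where the static policy is obtained by averaging a dynamic one. We borrow this idea, along with the standard tools of flow decomposition, telescoping potentials, and discharging. We know of no earlier bound on the loss due to stationarity in the model of [1].

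*Original contributions.* For nondecreasing, separately concave responses and a graph of depth $\Gamma\ge1$, we prove the following.

- The long-run ratio between the best policy and the best stationary allocation is at most $(\Gamma+1)^\Gamma$ for every lag (Theorem 5.3). For $K=1$, this is the exact worst case on every graph (Theorem 5.1). Thus, the tight constants for funnels with two, three, and four stages are $2$, $9$, and $64$.
- A single-day peak is at most $(\Gamma+1)^{\Gamma+1}$ times the stationary optimum, and this too is tight for $K=1$ (Theorem 5.2).
- For $K\ge2$, the worst long-run ratio lies between $2^{-\Gamma}$ and $2(\Gamma+1)\,0.94^\Gamma$ times $(\Gamma+1)^\Gamma$ (Theorem 5.4).

Dropping either concavity assumption makes the ratio unbounded, while joint concavity makes it one (Section 6).

## 2 INTERNET ADVERTISING CAMPAIGN

A campaign consists of sub-campaigns $C_1,\dots,C_N$, an acyclic graph $\mathcal G$ with adjacency matrix $(d_{ij})$, and an integer lag $K\ge1$. The *depth* $\Gamma\ge1$ is the number of edges of a longest path. Throughout,
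$$m:=\Gamma+1,\qquad M:=m^\Gamma .$$
The *level* $\ell(j)\in\{1,\dots,m\}$ is the number of vertices of a longest path ending at $C_j$. Levels strictly increase along edges, and an edge may skip levels.

Given a budget $y$ and an influence index $u$, sub-campaign $C_j$ obtains $n_j(y,u)$ expected impressions under its best bid. Each impression is worth $r_j\ge0$.

**Definition 1.** *A campaign is* regular *if every $n_j:[0,\infty)^2\to[0,\infty)$ is continuous, nondecreasing, and concave in each argument when the other is fixed.*

Regularity is our assumption and is not imposed in [1]. It expresses diminishing returns while allowing budget and influence to be complements. It implies
$$n_j(\alpha y,\beta u)\ge\alpha\beta\,n_j(y,u)\qquad\text{for }\alpha,\beta\in[0,1].\tag{1}$$
Lower and upper bounds on individual budgets can be absorbed by shifting and truncating the first argument, which preserves regularity. We normalize the cumulative daily budget to one.

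## 3 OPTIMIZATION PROBLEM

A *policy* is a sequence of vectors $\boldsymbol y_t\ge0$, $t\ge1$, with $|\boldsymbol y_t|:=\sum_jy_{j,t}\le1$. We set $y_{j,t}=n_{j,t}=0$ for $t\le0$. For $t\ge1$, as in [1],
$$u_{j,t}=\frac1K\sum_i\sum_{h=1}^Kd_{ij}\,n_{i,t-h},\qquad n_{j,t}=n_j(y_{j,t},u_{j,t}),\qquad R_t=\sum_jr_j\,n_{j,t}.$$
We write $b_{\ell,t}$ for the budget given to level $\ell$ on day $t$, and $\langle a_t\rangle:=\limsup_{T\to\infty}\frac1T\sum_{t=1}^Ta_t$.

A stationary allocation $\boldsymbol y$ reaches in finite time the steady state
$$\bar u_j=\sum_id_{ij}\,\bar n_i,\qquad\bar n_j=n_j(y_j,\bar u_j),\qquad F(\boldsymbol y)=\sum_jr_j\,\bar n_j .$$
We compare the two optimal values
$$S:=\max_{|\boldsymbol y|\le1}F(\boldsymbol y),\qquad V:=\sup_{\text{policies}}\langle R_t\rangle .$$

**Definition 2.** *The* price of stationarity $\mathrm{PoS}(\mathcal G,K)$ *is the supremum of $V/S$ over the regular campaigns with graph $\mathcal G$, lag $K$, and $S>0$.*

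## 4 FROM POLICIES TO STATIONARY ALLOCATIONS

Fix a regular campaign and a policy. We first attribute the revenue of the policy to paths through the funnel. We then build stationary allocations that replicate selected paths.

### 4.1 Attribution Phase

A *slot* is a pair $(j,t)$ with $t\ge1$. Its *cost* is $y_{j,t}$ and its level is $\ell(j)$. Consider the following backward random walk. At $(j,t)$, it stops if $u_{j,t}=0$. Otherwise, it moves to $(i,t-h)$, $1\le h\le K$, with probability $d_{ij}n_{i,t-h}/(Ku_{j,t})$.

A complete trajectory, read forward in time, is a *journey*. Its levels strictly increase, so it has at most $m$ slots. The *mass* $\mu$ of a journey ending at $(j,t)$ is its probability times $r_jn_{j,t}$. The journeys ending on day $t$ therefore have total mass $R_t$.

### 4.2 Replication Phase

Give the slots weights $\omega_{j,t}\in[0,1]$, finitely many of them nonzero. Let $\psi_{j,t}$ be the expected product of the weights of the slots that the walk visits *after* starting at $(j,t)$, an empty product being one.

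**Lemma 4.1.** *Suppose that $y_j\ge\frac1K\sum_t\omega_{j,t}\,y_{j,t}$ for every $j$. Then the steady state of $\boldsymbol y$ satisfies:*

*(a) $\bar u_j\ge\psi_{j,t}\,u_{j,t}$ for every slot $(j,t)$;*

*(b) $\bar n_j\ge\frac1K\sum_{t\in I}\omega_{j,t}\,\psi_{j,t}\,n_{j,t}$ for every set $I$ of days with $\sum_{t\in I}\omega_{j,t}\le K$.*

*Proof.* We use induction on the level. Apply (b) to the predecessors of $C_j$, taking for $I$ the $K$ days before $t$ and omitting nonpositive days. This gives
$$\bar u_j\ge\frac1K\sum_i\sum_{h=1}^Kd_{ij}\,\omega_{i,t-h}\,\psi_{i,t-h}\,n_{i,t-h}=\psi_{j,t}\,u_{j,t},$$
where the equality follows by conditioning on the first step of the walk. This is (a). Since $n_j$ is concave, nondecreasing, and nonnegative in the budget, we have $\bar n_j\ge\sum_{t\in I}\frac{\omega_{j,t}}K\,n_j(y_{j,t},\bar u_j)$. Now (a) and (1) give (b). □

Call a slot *lower* if its level is less than $m$, and let $z_t:=b_{m,t}$. For each day $t$, define a measure $\mu_t$ on journeys as follows. It equals $\mu$ on journeys ending at level $m$ on day $t$. It equals $\mu/K$ on journeys ending at a lower slot on one of the days $t-K,\dots,t-1$. It is zero elsewhere. If $D_t$ denotes its total mass, then $\sum_{t\le T}R_t\le\sum_{t\le T+K}D_t$, and so
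$$\langle R_t\rangle\le\langle D_t\rangle .\tag{2}$$
Define
$$f(A):=m\max\{1,(mA/\Gamma)^\Gamma\},\qquad g(A):=\max\{1,A^\Gamma\},\qquad H(z,A):=zf(A)+(1-z)g(A).$$

**Lemma 4.2.** *Let $S\le1$. If the lower slots of a family $\mathcal J$ of journeys all lie in a finite set of lower slots of total cost at most $KA$, then $\mu_t(\mathcal J)\le H(z_t,A)$.*

*Proof.* Let $\zeta=\min\{z_t,1/m\}$. Give weight $\omega=\min\{1,(1-\zeta)/A\}$ to the slots of the set, with $\omega=1$ if $A=0$, and weight zero to all other slots. Fund the levels below $m$ with equality in the hypothesis of Lemma 4.1. Give each $C_j$ of level $m$ the budget $y_{j,t}/\max\{1,mz_t\}$. The total budget is at most one.

A journey has at most $\Gamma$ lower slots. Using Lemma 4.1(a) and (1) at level $m$, and Lemma 4.1(b) below it, we get
$$\mu_t(\mathcal J)\le\max\{1,mz_t\}\cdot\max\{1,(A/(1-\zeta))^\Gamma\}.$$
For $z_t\ge1/m$, the right side is $z_tf(A)$. On $[0,1/m]$, it is convex in $z_t$ and at most the affine function $H(\cdot,A)$ at both endpoints. □

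### 4.3 Averaging over Time

Money spent on the last level is not spent on the levels that feed it. The next lemma exploits this trade-off. Fix an integer $W\ge1$ and let
$$J_t:=\sum_{h=1}^Wz_{t-h},\qquad Q:=\big\langle H\big(z_t,(W-J_t)/K\big)\big\rangle .$$
For $\nu=0,\dots,W$, put $p_\nu=1-\nu/W$, $f_\nu=f(Wp_\nu/K)$, and $g_\nu=g(Wp_\nu/K)$.

**Lemma 4.3.** *Let $\pi_0\ge\dots\ge\pi_W\ge0$ and $\beta\ge0$. Then $Q\le\tau$ under either of the following conditions:*

*(a) for all $\nu$, $\ \max\{f_\nu-\pi_\nu,\ g_\nu\}+\frac1W\sum_{i<\nu}\pi_i\le\tau$;*

*(b) for all $\nu$, $\ f_\nu-\beta p_\nu-p_\nu\pi_\nu\le\tau$ and $\ g_\nu+\beta(1-p_\nu)+\frac1W\sum_{i<W}\pi_i\le\tau$.*

*Proof.* Replace the $z_t$ by independent Bernoulli variables with the same means. The function $H$ is affine in $z$ and convex in $A$, and $z_t$ is now independent of $J_t$. By Jensen's inequality, no term decreases in expectation. It therefore suffices to bound the first $T$ terms by $\tau T+O(1)$, uniformly over sequences in $\{0,1\}$.

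Call day $t$ *active* if $z_t=1$, and call $J_t$ its *count*. A day of count $\nu$ starts with charge $f_\nu$ if active and $g_\nu$ otherwise. In any $W$ consecutive days, the successive active days have counts at least $0,1,2,\dots$.

(a) Each active day of count $\nu$ passes $\pi_\nu/W$ to each of the next $W$ days. A day of count $\nu$ receives at most $\frac1W\sum_{i<\nu}\pi_i$, so its final charge is at most $\tau$.

(b) First add $\beta(J_t/W-z_t)$ to the charge of each day $t$. These additions sum to $O(1)$, and the charges become $f_\nu-\beta p_\nu$ and $g_\nu+\beta(1-p_\nu)$. Each active day of count $\nu$ then passes $\pi_\nu/W$ to each of the $Wp_\nu$ inactive days among the previous $W$. An inactive day receives at most $\frac1W\sum_{i<W}\pi_i$, so every final charge is again at most $\tau$.

In both cases, only $O(1)$ charge crosses the ends of the horizon. □

### 4.4 Removing Cheap Revenue

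For $K=1$, the exact constant requires controlling revenue that costs almost nothing. Let $\kappa:=\max\{4,m+1\}$. Call a regular campaign *reduced* if
$$F(\boldsymbol y)\le1-(1-|\boldsymbol y|)^\kappa\qquad\text{whenever }|\boldsymbol y|\le1 .$$

**Lemma 4.4.** *Fix $\mathcal G$ and $K$. If $V\le M$ for all reduced campaigns, then $V\le MS$ for all regular campaigns.*

*Proof.* By scaling the $r_j$, it suffices to show that $S<1$ implies $V\le M$. Let $\boldsymbol y^0$ minimize $(1-F(\boldsymbol y))/(1-|\boldsymbol y|)^\kappa$ over $|\boldsymbol y|<1$. A minimizer exists because the ratio is continuous and diverges as $|\boldsymbol y|\to1$. Write $a=|\boldsymbol y^0|$ and $F_0=F(\boldsymbol y^0)$, and let $\bar u_j^0,\bar n_j^0$ be the steady state of $\boldsymbol y^0$. Comparison with $\boldsymbol y=0$ gives $1-F_0\le(1-a)^\kappa$.

Define a new regular campaign by
$$\tilde n_j(y,u)=n_j\big(y_j^0+(1-a)y,\ \bar u_j^0+u\big)-\bar n_j^0,\qquad\tilde r_j=r_j/(1-F_0).$$
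Its stationary revenue is $\tilde F(\boldsymbol y)=\big(F(\boldsymbol y^0+(1-a)\boldsymbol y)-F_0\big)/(1-F_0)$. Since $1-|\boldsymbol y^0+(1-a)\boldsymbol y|=(1-a)(1-|\boldsymbol y|)$, the minimality of $\boldsymbol y^0$ shows that the new campaign is reduced.

Run the same policy in both campaigns, and let $s=1/(1-a)$. We claim that $n_{j,t}\le\bar n_j^0+s^{\ell(j)}\tilde n_{j,t}$. By induction on the level, $u_{j,t}\le\bar u_j^0+s^{\ell(j)-1}\tilde u_{j,t}$. Monotonicity and (1) then give
$$n_{j,t}\le\bar n_j^0+\tilde n_j\big(sy_{j,t},\,s^{\ell(j)-1}\tilde u_{j,t}\big)\le\bar n_j^0+s^{\ell(j)}\tilde n_{j,t}.$$
Consequently,
$$V\le F_0+(1-F_0)s^mM\le F_0+(1-F_0)^{1-m/\kappa}M\le F_0+M-M(1-m/\kappa)F_0\le M,$$
because $M(1-m/\kappa)\ge1$ for every $m\ge2$. □

## 5 THEORETICAL PROPERTIES OF STATIONARY ALLOCATIONS

We begin with the loss that stationarity can cause.

**Theorem 5.1.** *For every acyclic graph of depth $\Gamma$ and every $K$,*
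$$\mathrm{PoS}(\mathcal G,K)\ge(\Gamma+1)^\Gamma\big(\lceil K/2\rceil/K\big)^\Gamma .$$

*Proof.* Relabel a longest path as $C_1,\dots,C_m$. Let $n_1(y,u)=y$, let $n_j(y,u)=Lyu$ for $2\le j\le m$, and let all other responses vanish. Only $C_m$ earns revenue, with $r_m=L^{-\Gamma}$. Paths that skip a vertex lose a factor of $L$, so $F(\boldsymbol y)=y_1\cdots y_m+O(1/L)$. Hence $S\to m^{-m}$ as $L\to\infty$.

Give the whole budget to $C_1,\dots,C_m$ cyclically, for blocks of $b=\lceil K/2\rceil$ days. As $2b-1\le K$, every day of a block is influenced by the whole previous block. Thus $C_j$ obtains at least $(Lb/K)^{j-1}$ impressions on each of its days, and $V\ge(b/K)^\Gamma/m$. □

Next, we bound the temporary peaks.

**Theorem 5.2.** *In a regular campaign, every policy satisfies $R_t\le(\Gamma+1)^{\Gamma+1}S$ on every day. For $K=1$, the constant is tight on every graph.*

*Proof.* Give weight $1/m$ to all slots of days $t-\Gamma K,\dots,t-1$, and take
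$$\boldsymbol y=\frac1m\Big(\boldsymbol y_t+\frac1K\sum_{h=1}^{\Gamma K}\boldsymbol y_{t-h}\Big).$$
Then $|\boldsymbol y|\le1$ and $\psi_{j,t}\ge m^{-\Gamma}$. Lemma 4.1(a) and (1) give $\bar n_j\ge m^{-m}n_{j,t}$. For tightness, the policy of Theorem 5.1 with $K=1$ earns at least $1$ on every $m$-th day. □

Our main result says that the long-run average is smaller by a further factor of $\Gamma+1$.

**Theorem 5.3.** *Every regular campaign of depth $\Gamma$, with any lag and any number of sub-campaigns, satisfies*
$$V\le(\Gamma+1)^\Gamma\,S .$$
*Consequently, $\max_K\mathrm{PoS}(\mathcal G,K)=\mathrm{PoS}(\mathcal G,1)=(\Gamma+1)^\Gamma$ for every acyclic graph $\mathcal G$ of depth $\Gamma$.*

*Proof.* The second claim follows from the first and Theorem 5.1. We treat $K=1$ and $K\ge2$ separately.

**Part I: $K=1$.** By Lemma 4.4, we may assume that the campaign is reduced, and we must prove $V\le M$. Fix a horizon $T$, set all later budgets to zero, and consider only the journeys ending by day $T$.

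Let $\mathcal J$ be a family of journeys with at most $q$ slots each, all lying in a set of slots of total cost $c$. Suppose that journeys of $\mathcal J$ ending at the same sub-campaign end on the same day. Lemma 4.1(b), with weight $\min\{1,1/c\}$ on the set and singletons $I$, gives
$$\mu(\mathcal J)\le\begin{cases}1-(1-c)^\kappa\le\kappa c,&c\le1,\\ c^q,&c\ge1.\end{cases}\tag{3}$$

Define *wave* $s$ as the set of slots $(j,t)$ with $t=s+\ell(j)$, and let $c_s$ be its cost. The waves partition the slots, so $\sum_sc_s\le T$. A journey is contained in a wave exactly when it skips no level. In particular, every journey with $m$ slots is contained in a wave.

*Case $\Gamma=1$.* Every journey lies in a wave, and $\kappa=4$. Put $x_s=2b_{1,s+1}-1\in[-1,1]$, so that $c_s\le1+(x_s-x_{s+1})/2$. Let $\Phi(x)=x|x|$ and $\Delta=|x_s-x_{s+1}|/2$. Then
$$2\Delta^2\le|\Phi(x_s)-\Phi(x_{s+1})|\le1+\Delta^4 .$$
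Indeed, the middle term is the integral of $2|x|$ over a subinterval of $[-1,1]$ of length $2\Delta$. It is smallest for the centered interval and largest for an interval touching an endpoint. The largest value is at most $1$ if $\Delta\le1/2$, and equals $1+(2\Delta-1)^2\le1+\Delta^4$ otherwise.

If $x_s\ge x_{s+1}$, then (3) bounds the mass in wave $s$ by $(1+\Delta)^2\le2+2\Delta^2$. Otherwise, it bounds the mass by $1-\Delta^4$. In both cases the mass is at most $2+\Phi(x_s)-\Phi(x_{s+1})$. Summing over $s$ gives $\sum_{t\le T}R_t\le2T+O(1)$.

*Case $\Gamma\ge2$.* Call wave $s$ *heavy* if $c_s\ge\Gamma$ and *light* otherwise.

Consider a heavy wave $s$ and put $\varepsilon=m-c_s\in[0,1]$. Every journey meeting the wave lies within days $s+1,\dots,s+m$, and the other slots of those days cost at most $\varepsilon$ in total. Give weight $\lambda$ to the wave and $\theta\lambda$ to those other slots, where
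$$\theta=1-\frac1\Gamma,\qquad\lambda=\frac1{m-\varepsilon/\Gamma}\le\frac1\Gamma .$$
The resulting stationary allocation costs at most $\lambda(m-\varepsilon+\theta\varepsilon)=1$. The weights of each sub-campaign sum to at most $\lambda(1+\Gamma\theta)=\lambda\Gamma\le1$, so Lemma 4.1(b) applies with $I$ containing all days.

A journey contained in the wave has weight product at least $\lambda^m$. Any other journey meeting the wave has at most $\Gamma$ slots, at most $\Gamma-1$ of them outside it. By Bernoulli's inequality, its weight product is at least $\lambda^\Gamma\theta^{\Gamma-1}\ge\lambda^\Gamma/\Gamma\ge\lambda^m$. As $S\le1$, the journeys meeting the wave have total mass at most
$$\lambda^{-m}\le m^me^{-\varepsilon/\Gamma}\le m^m\frac{\Gamma}{\Gamma+\varepsilon}\le m^m\,\frac{m-\varepsilon}m=Mc_s .$$
The last inequality uses $(m-\varepsilon)(\Gamma+\varepsilon)=m\Gamma+\varepsilon-\varepsilon^2$.

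The remaining journeys use only slots of light waves. Let $c_{\rm light}$ be the total cost of these waves. By (3) and $\kappa\le\Gamma^\Gamma$, the journeys contained in a light wave $s$ have mass at most $\Gamma^\Gamma c_s$.

Each of the other remaining journeys skips a level, and so has at most $\Gamma$ slots. Let $P_t$ be the set of slots used by those ending on day $t$. It lies within days $t-\Gamma+1,\dots,t$, so it costs at most $\Gamma$. By (3), their mass is at most $\max\{\kappa,\Gamma^{\Gamma-1}\}$ times the cost of $P_t$.

- If $\Gamma\ge3$, this factor is $\Gamma^{\Gamma-1}$, and each slot belongs to at most $\Gamma$ sets $P_t$.
- If $\Gamma=2$, the factor is $4$. Each such journey goes directly from level 1 to level 3, so each slot belongs to at most one set $P_t$.

Either way, these journeys have total mass at most $\Gamma^\Gamma c_{\rm light}$. Since $2\Gamma^\Gamma\le M$,
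$$\sum_{t\le T}R_t\le M\sum_{s\text{ heavy}}c_s+2\Gamma^\Gamma c_{\rm light}\le MT .$$

**Part II: $K\ge2$.** By scaling and (2), it suffices to show that $S\le1$ implies $\langle D_t\rangle\le M$.

The lower slots of a journey counted by $\mu_t$ occur on days $t-h_1>\dots>t-h_q$, where
$$0\le q\le\Gamma,\qquad h_0:=0,\qquad1\le h_s-h_{s-1}\le K .\tag{4}$$
Choose an integer $w$ with $0\le w\le K/2$, and put $\delta=w/K$ and $W=\Gamma K-w$. Call the journey *fast* if $h_q\le W$ and *slow* otherwise.

The lower slots of days $t-W,\dots,t-1$ cost at most $W-J_t$. By Lemma 4.2, fast journeys contribute at most $Q$ to $\langle D_t\rangle$.

If $w=0$, there are no slow journeys. If $w\ge1$, then (4) forces a slow journey to have $q=\Gamma$. Its $s$-th lower slot then has level $m-s$, and $sK-w<h_s\le sK$. The slots of this form cost $K\delta B_t$ in total, where
$$B_t:=\sum_{s=1}^\Gamma\frac1w\sum_{sK-w<h\le sK}b_{m-s,\,t-h}\in[0,\Gamma],\qquad\langle z_t+B_t\rangle\le1 .$$
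Let $\alpha:=\max\{\Gamma,\ (m\delta)^\Gamma-1/m\}$. The inequality $H(z,\delta B)\le1+\alpha(z+B)$ holds at the four corners of $[0,1]\times[0,\Gamma]$, and hence throughout by separate convexity. By Lemma 4.2, slow journeys contribute at most $1+\alpha$. It remains to choose $w$ and bound $Q$.

*Case $\Gamma=1$.* Take $w=0$. Then $f_\nu=\max\{2,4p_\nu\}$ and $g_\nu=1$. Let $\pi_\nu=(4-2/p_\nu)_+$, with $\pi_W=0$. For $K=2,3,4,5$, the value of $\frac1K\sum_\nu\pi_\nu$ is $1,1,\frac56,\frac56$, respectively. For $K\ge6$, it is at most
$$\frac2K+\int_{1/2}^1\Big(4-\frac2p\Big)dp\le\frac13+2-2\ln2<1 .$$
Lemma 4.3(b) with $\beta=0$ gives $Q\le2$.

*Case $\Gamma=2$, $K\ge3$.* Take $w=0$, so $W\ge6$. Then $f_\nu=\max\{3,27p_\nu^2\}$ and $g_\nu\le1+3p_\nu$. Use $\beta=3$, $\tau=9$, and $\pi_\nu=(36p_\nu-21)_+$. The first condition of Lemma 4.3(b) follows from $9(1-p_\nu)^2\ge0$. If $xW$ of the $\pi_\nu$ are positive, then
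$$\frac1W\sum_\nu\pi_\nu=\Big(15+\frac{18}W\Big)x-18x^2\le18x(1-x)\le\frac92 .$$
The second condition therefore holds, as $4+\frac92\le9$. Thus $Q\le9$.

*Case $\Gamma=2$, $K=2$.* Take $w=1$, so $W=3$ and $1+\alpha=3$. Here $(f_\nu)=(\frac{243}{16},\frac{27}4,3,3)$ and $g_\nu\le\frac94$. Use $\beta=0$ and $(\pi_\nu)=(\frac{147}{16},\frac98,0,0)$. Since $\frac94+\frac{55}{16}<6$, Lemma 4.3(b) gives $Q\le6$. The total is at most $9$.

*Case $\Gamma\ge3$.* Take $w=\lfloor K/2\rfloor$ and define
$$E=m^m(1-\delta/\Gamma)^\Gamma,\qquad\sigma=W(1-p_1^\Gamma).$$
Then $f_\nu\le m+Ep_\nu^\Gamma$ and $g_\nu\le1+Ep_\nu^\Gamma/m$. As $W\ge(\Gamma-1)K$,
$$\Gamma\ge\sigma\ge\Gamma-\tbinom\Gamma2/W\ge\Gamma-\Gamma/(2K).$$
From $p_{i+1}\le p_1p_i$ we get $\frac\sigma Wp_i^\Gamma\le p_i^\Gamma-p_{i+1}^\Gamma$. Choose $\pi_\nu=\frac\sigma{1+\sigma}Ep_\nu^\Gamma$. Then
$$\max\{f_\nu-\pi_\nu,g_\nu\}\le m+\frac{Ep_\nu^\Gamma}{1+\sigma},\qquad\frac1W\sum_{i<\nu}\pi_i\le\frac{E(1-p_\nu^\Gamma)}{1+\sigma}.$$
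Lemma 4.3(a) gives $Q\le m+E/(1+\sigma)$, and therefore
$$\langle D_t\rangle\le1+\alpha+m+\gamma M,\qquad\gamma:=\frac{e^{-\delta}}{1-\Gamma/(2Km)}.$$
The following upper bounds cover all lags.

| $K$ | $\delta$ | $\gamma$, any $\Gamma$ | $\gamma$, $\Gamma=3$ | $\alpha$, $\Gamma=3$ |
|---|---|---|---|---|
| $2$ | $1/2$ | $0.81$ | $0.75$ | $7.75$ |
| $3$ | $1/3$ | $0.86$ | $0.82$ | $3$ |
| $\ge4$ | $[2/5,1/2]$ | $0.77$ | $0.75$ | $7.75$ |

For $\Gamma=3$, every row gives $\langle D_t\rangle<61<M$. For $\Gamma\ge4$, we have $\alpha\le M/16$ and $1+m\le M/100$, so $\langle D_t\rangle\le0.94M$. □

Finally, we quantify the effect of a longer lag.

**Theorem 5.4.** *For every acyclic graph of depth $\Gamma$ and every $K\ge2$,*
$$2^{-\Gamma}\le\frac{\mathrm{PoS}(\mathcal G,K)}{(\Gamma+1)^\Gamma}\le2(\Gamma+1)\,0.94^\Gamma .$$

*Proof.* The lower bound follows from Theorem 5.1. For the upper bound, let $S=1$, fix $t$, and use the notation of (4). Note that $H(z,A)\le f(A)$. By Lemma 4.2, the journeys with $h_q\le\frac{11}{12}\Gamma K$ have $\mu_t$-mass at most $f(\frac{11}{12}\Gamma)=m^m(\frac{11}{12})^\Gamma$.

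For any other journey, the numbers $sK-h_s$ are nonnegative, nondecreasing, and less than $\Gamma K/12$. Let $w=\lfloor K/2\rfloor\ge K/3$ and $k=\lfloor\Gamma/4\rfloor$. The *type* of the journey is the sequence $\lfloor(sK-h_s)/w\rfloor$, $1\le s\le q$, extended to length $\Gamma$ by repeating its last term. It is nondecreasing with values in $\{0,\dots,k\}$, so the number of types is at most
$$\binom{\Gamma+k}k\le(5/4)^{\Gamma+k}\,4^k\le1.88^\Gamma .$$
A type confines the lower slots to at most $\Gamma w$ days, so its mass is at most $f(\Gamma/2)=m^m2^{-\Gamma}$. Thus $D_t\le2m^m\,0.94^\Gamma$, and (2) completes the proof. □

## 6 EVALUATION OF THE ASSUMPTIONS

In the first two settings below, $K=1$, the graph is $C_1\to C_2$, and $(r_1,r_2)=(0,1)$.

*Concavity in only one argument.* For $q>1$, take either $(n_1,n_2)=(y,\ yu^q)$, which is concave in the budget, or $(n_1,n_2)=(y^q,\ yu)$, which is concave in the influence index. In both cases $S=\max_{y\in[0,1]}y^q(1-y)\le1/(q+1)$, while alternation earns $1/2$ per day. The ratio is unbounded as $q\to\infty$.

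*Budget constraint on average.* Take $(n_1,n_2)=(y,\ yu)$, and suppose that budget can be moved between days. Once every $2B$ days, spend $B$ on $C_1$ and then $B$ on $C_2$ the next day. This earns $B/2$ per day, against $S=1/4$. The daily constraint is therefore necessary for a bound that depends on the depth alone.

*Joint concavity.* Suppose that the responses of a regular campaign are jointly concave. Let $\boldsymbol y$ be the average allocation of a policy over its first $T$ days. By Jensen's inequality and induction on the level, the average of $n_{j,t}$ over these days is at most the steady-state value $\bar n_j$ under $\boldsymbol y$. Hence $V=S$. This is the classical argument for even spending, and it shows that the gain in Section 5 comes from the interaction between budget and influence.

## 7 CONCLUSIONS AND FUTURE WORKS

For nondecreasing, separately concave responses under a daily budget, the worst-case price of stationarity on a graph of depth $\Gamma$ is exactly $(\Gamma+1)^\Gamma$, and a one-day lag is the worst case. Under these assumptions, a stationary allocation earning a fraction $\eta$ of the benchmark of [1] earns at least a fraction $\eta/(\Gamma+1)^\Gamma$ of the long-run revenue of any policy. No better guarantee in terms of the depth is possible, however accurately the responses are learned.

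Two problems remain open: the exact price for each fixed lag $K\ge2$, and the design of algorithms that learn a good time-varying policy from data.
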